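# Rising Learners: The Regret Cost of Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that allocate effort among learning algorithms often assume that each algorithm's expected reward is non-decreasing and concave in time. We ask whether a no-regret learner can have this property exactly, in every round and on every instance, and at what cost. We give an anytime algorithm for $K$-armed stochastic bandits that has the property and attains both $\widetilde O(\sqrt{KT})$ and $\widetilde O(\sum_i 1/\Delta_i)$ regret. We then prove that every learner with the property has worst-case regret $\Omega(\sqrt{KT})$, even if it knows the horizon and observes the rewards of all arms. The minimax regret under diminishing returns is therefore $\widetilde\Theta(\sqrt{KT})$ for every form of feedback between bandit and full information. For prediction with expert advice, the dependence on $K$ is exponentially worse than the usual $\sqrt{\log K}$. Finally, we show that an anytime bandit learner cannot avoid an overhead of $\sqrt{\log K}$.

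## 1 Introduction

Online model selection decides which of several learning algorithms deserves further training. Rising bandits model each candidate as an arm whose expected reward is non-decreasing and concave in its training time (Heidari et al., 2016; Metelli et al., 2022; Fiandri et al., 2024). Learning-curve cross-validation makes the same assumption (Mohr and van Rijn, 2023). Concavity is what makes it safe to discard a candidate, because recent progress then bounds all future progress.

However, these works do not ask whether good learners can satisfy the assumption. Its first half, that more data should not hurt, was posed as an open problem by Devroye et al. (1996) and Viering et al. (2019). It was resolved for classification by Pestov (2022) and Bousquet et al. (2022). Its second half, diminishing returns, has been proved for some maximum likelihood estimators (Sellke and Yin, 2025).

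In sequential decision making, classical learning automata have non-decreasing expected reward (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). We know of no upper or lower regret bound for learners whose reward is also concave. Appendix A gives a fuller comparison.

The difficulty appears when one arm beats $K-1$ identical arms by an unknown amount $\Delta$. An elimination algorithm plays the best arm with probability about $1/K$ for a long time, and then quickly concentrates on it. Its reward curve is S-shaped. A concave learner that succeeds by round $K/\Delta^2$ must already play the best arm with probability of order $t\Delta^2/K$ at every earlier round $t$. It must do so for all $\Delta$ at once, and its exploratory pulls count toward the curve.

This paper makes three contributions.

- In Section 3, we reduce concavity to an inequality between consecutive phases, and construct random tournaments whose gain grows at most linearly with their budget.
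- In Section 4, we propose **R**ising **E**limination with **T**ournaments (RET). Section 5.1 shows that its reward curve is exactly concave on every instance. Its regret matches the optimal worst-case and gap-dependent rates up to logarithmic factors.
- In Section 5.2, we prove a lower bound of $\Omega(\sqrt{KT})$ under full information, and one of $\Omega(\sqrt{KT\log K})$ for anytime learners under bandit feedback.

## 2 Problem formulation

There are $K\ge2$ arms. An instance is a distribution on $[0,1]^K$ with mean vector $\mu$, from which reward vectors $X_1,X_2,\dots$ are drawn independently. In round $t$, a possibly randomized learner chooses an arm $I_t$. It then observes $X_t(I_t)$ under *bandit feedback*, or all of $X_t$ under *full information*. Define
$$\Delta_i:=\max_l\mu_l-\mu_i,\qquad r_t:=\mathbb E[\Delta_{I_t}],\qquad \mathrm{Reg}(T):=\sum_{t\le T}r_t .$$

**Definition 1 (Rising learner).** A learner is *rising up to $T$* if, on every instance, $t\mapsto\mathbb E[\mu_{I_t}]$ is non-decreasing and concave on $\{1,\dots,T\}$. It is *rising* if this holds for every $T$.

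A bounded concave infinite sequence is non-decreasing. A learner is therefore rising exactly when $(r_t)_{t\ge1}$ is convex on every instance.

**Regret minimization.** Without a shape constraint, the minimax regret under bandit feedback is $\Theta(\sqrt{KT})$, even for anytime learners (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). The gap-dependent benchmark is $\sum_{i:\Delta_i>0}\log T/\Delta_i$ (Lai and Robbins, 1985).

Under full information, the minimax regret is $O(\sqrt{T\log K})$. If the best arm is unique and leads by $\Delta$, regret $O(\log K/\Delta)$ is attainable (Mourtada and Gaïffas, 2019).

## 3 Characterization of rising curves

If $F$ is non-negative, non-decreasing and concave on an integer interval starting at $0$, then
$$F(n)\le\max\{1,n/n_0\}\,F(n_0)\qquad(n_0\ge1).\tag{1}$$
Rising bandit algorithms use such linear extrapolation to build optimistic indices (Heidari et al., 2016; Metelli et al., 2022; Song et al., 2026). Our lower bounds apply it to the learner itself.

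For the upper bound we need a checkable criterion. A *phased learner* prescribes, for each phase $j\ge0$, an infinite sequence of pulls that all have the same expected gap $\rho_j$. These pulls may depend only on internal randomness and on the first $\lceil2^{k-1}\rceil$ observations of each earlier phase $k$.

To run such a learner, draw $V$ uniformly from $[1,2)$ and assign the rounds $2^{j-1}V<t\le2^jV$ to phase $j$. For any sequence $(a_j)$, write
$$\nabla a_j:=2a_j-3a_{j+1}+a_{j+2}.$$

**Proposition 1.** *For a phased learner, $r_t$ is the linear interpolation of the points $(2^j,\rho_j)$. The learner is rising if and only if $\nabla\rho_j\ge0$ for every $j\ge0$ and every instance.*

Next we need a way to gain reward before any arm can be eliminated. Assume the rewards are Bernoulli with means in $(0,1)$. An *$(n,s)$-tournament* on $B\subseteq[K]$ draws $s$ entrants independently and uniformly from $B$, and pulls each entrant $n$ times. The entrant with the most successes wins, with ties broken at random. The *gain* $g_B(n,s)$ is the expected mean of the winner minus the average mean over $B$.

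Let $L\ge0$ be a random integer with $\mathbb P(L\ge l)=1/(l+1)$. A *random tournament of size $m$* uses
$$n=2^{\min\{L,m\}},\qquad s=1+2^m/n .$$
It needs at most $2^{m+1}$ pulls. Let $S_m(B)$ be its expected gain.

**Proposition 2.** *The gain $S_0(B)$ is the variance of $\mu_i$ for $i$ uniform on $B$, and $0\le S_{m+1}(B)\le2S_m(B)$. Moreover, whenever $n$ and $s-1$ are powers of two,*
$$(m+2)^2S_m(B)\ \ge\ \min\Big\{1,\frac{2^m}{n(s-1)}\Big\}\,g_B(n,s).\tag{2}$$

A random tournament thus earns a nearly proportional share of the gain of every tournament, including those it cannot yet afford. Appendices B.1 and B.2 prove the two propositions.

## 4 Proposed method: RET

RET is a phased learner with bandit feedback. It replaces each observed reward $X$ by a random bit with mean $1/4+X/2$. It has two absolute integer constants, $D=2^d\ge4$ and $C_0$. Phase $j$ uses
$$\ell_j:=j+C_0+\lceil\log_2K\rceil,\qquad \sigma_j:=2^j\ell_j^{-30},\qquad \varepsilon_j:=\ell_j^{-7},\qquad M_j:=\sigma_j/\varepsilon_j .$$

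Given the gap estimates $\hat\Delta\in[0,1]^K$ available in phase $j$, define
$$\hat H_j(x):=\sum_{l\in[K]}\frac1{x\max\{\hat\Delta_l,x\}},\qquad \hat A_j(h):=\{i:\hat H_j(\hat\Delta_i)\ge h\},\qquad B_j:=\hat A_j(\sigma_j),$$
with $\hat H_j(0)=\infty$. One can think of $\hat A_j(h)$ as the arms that an elimination algorithm would still keep at time $h$.

> **Algorithm 1: RET, phase $j$**
>
> Draw an offset $o$ uniformly from $\{0,\dots,D-1\}$. The $a$-th pull of the phase is a *contest pull* if $a+o\equiv0\pmod D$, a *champion pull* if $a+o\equiv1\pmod D$, and an *elimination pull* otherwise.
>
> 1. **Elimination pulls.** Each time, draw a fresh $h>0$ with $\mathbb P(h\le v)=v/(v+\sigma_j)$. Play a uniform arm of $\hat A_j(\min\{h,M_j\})$.
> 2. **Contest pulls.** Draw an independent copy $L'$ of $L$. If $L'\le j$, run a random tournament of size $(L'-d-2)_+$ on $B_j$ and call its winner $J_j$. Otherwise let $J_j$ be uniform on $B_j$. All remaining contest pulls are uniform on $B_j$.
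> 3. **Champion pulls.** Play $J_{j-1}$, where $J_{-1}$ is uniform on $[K]$.

**Estimation.** Phases $0,\dots,3$ use $\hat\Delta=0$. For $j\ge3$, let $N_i$ and $\hat\mu_i$ be the count and empirical mean of arm $i$ among the first $2^{j-2}$ elimination pulls of phase $j$. Put $w_i:=\sqrt{50\ell_j/N_i}$, with $w_i=\infty$ and $\hat\mu_i=0$ if $N_i=0$. Phase $j+1$ uses
$$\hat\Delta_i:=\big(\max_l(\hat\mu_l-w_l)-\hat\mu_i-w_i\big)_+ .$$
Some arm always has $\hat\Delta_i=0$, so the sets $\hat A_j(h)$ are never empty. The elimination pulls used here lie among the first $2^{j-1}$ pulls of the phase.

**Initialization.** For $j\ge d+2$, the first $2^{j-1}$ pulls include $2^{j-d-1}$ contest pulls, which is enough for the tournament.

For $j<d+2$, only size $0$ occurs, and $B_j=[K]$ once $C_0$ is large enough that $\sigma_j\le1$. In these phases we replace the tournament winner by the arm of round 1 if its bit was $1$, and by a uniform arm otherwise. Writing $\bar\mu$ for the average mean, this arm has expected mean $\mathbb E[\mu_{I_1}^2]+(1-\bar\mu)\bar\mu=\bar\mu+S_0([K])$. The gain is therefore unchanged.

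## 5 Regret analysis

### 5.1 Regret upper bound of RET

**Theorem 1.** *For suitable absolute constants $D$, $C_0$ and $C$, RET is rising. On every instance and for every $T\ge1$,*
$$\mathrm{Reg}(T)\le C\min\Big\{\sqrt{KT}\,\log^{15}(KT),\ \ \log^{32}(KT)\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big\}.$$

The proof, in Appendix B.3, uses two sources of curvature. With exact gaps and no cap $M_j$, the regret of an elimination pull would be a positive mixture of the convex functions $\sigma\mapsto H/(H+\sigma)$. Their curvature absorbs the errors caused by clearly bad arms and by changes in $B_j$. It is too weak for arms that are still in contention. For those arms, the gradual release of tournament gains supplies the missing curvature.

### 5.2 Regret lower bounds for rising learners

The first lower bound applies to learners that know $T$ and see every reward.

**Theorem 2 (Full information).** *Let $T\ge K\ge14$. For every learner that is rising up to $T$, some instance with independent Bernoulli arms has*
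$$\mathrm{Reg}(T)\ge\sqrt{KT}/280 .$$
*Moreover, let $k\ge0$ be an integer with $K4^k\le T$, and let $\Delta=\frac12\tanh(2^{-k-1})$. Then some instance in which one arm beats all others by $\Delta$ has $\mathrm{Reg}(T)\ge K/(700\Delta)$.*

**Corollary 1.** *Let $T\ge K\ge14$. Consider any feedback that reveals at least $X_t(I_t)$ and at most $X_t$. The minimax regret of rising learners is $\widetilde\Theta(\sqrt{KT})$.*

The loss under full information is caused by concavity. On independent Bernoulli arms, following the leader with random tie-breaking has regret $O(\sqrt{T\log K})$. Its reward is also non-decreasing, because it is symmetric and Bayes optimal for a uniformly permuted instance.

The second lower bound shows that the overhead in Theorem 1 cannot be removed entirely.

**Theorem 3 (Bandit feedback).** *There are absolute constants $c>0$ and $K_0$ such that the following holds for $K\ge K_0$. For every rising learner with bandit feedback, there are a horizon $T\in[K,K^2]$ and a Bernoulli instance with*
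$$\mathrm{Reg}(T)\ge c\sqrt{KT\log K}.$$

In particular, no anytime bandit algorithm with regret $O(\sqrt{KT})$ is rising for all $K$. Appendices B.4 and B.5 prove the two theorems.

## 6 Conclusion

We determined the minimax regret of learning with diminishing returns up to logarithmic factors. Under bandit feedback, the constraint costs a factor between $\sqrt{\log K}$ and a power of $\log(KT)$ for anytime learners. Under full information, it removes essentially all of the worst-case benefit of the additional feedback.

The exact logarithmic factors remain open. We did not optimize the exponents or constants in Theorem 1, and RET is not intended as a practical algorithm.

---

# Appendix

- **Appendix A:** Relation to earlier work.
- **Appendix B:** Proofs of Propositions 1 and 2 and Theorems 1, 2 and 3.

## A Comparison with existing learning-curve studies

Bousquet et al. (2022) convert any classification rule into one with non-increasing error and comparable guarantees. We borrow their idea of withholding some performance and releasing it later to pay for estimation errors. Theorem 2 shows that no comparable conversion exists for concavity in prediction with expert advice.

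Sellke and Yin (2025) prove complete monotonicity, which implies diminishing returns, for Gaussian and Gamma maximum likelihood estimators. Their data are collected passively, whereas a bandit learner's exploration is part of its curve.

Absolutely expedient rules (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004) make each increment of expected reward non-negative. They do not require the increments to decrease. Frazier and Powell (2010) study how the value of information fails to be concave in ranking and selection. Our results quantify the regret needed to remove such failures.

RET also uses two standard devices: elimination by confidence bounds (Even-Dar et al., 2006), and a randomly dilated geometric schedule (as in Kao et al., 1996).

## B Proof of theorems

### B.1 Proof of Proposition 1

Phase $0$ consists of round $1$. Phase $j\ge1$ has $\lfloor2^jV\rfloor-\lfloor2^{j-1}V\rfloor\ge2^{j-1}$ rounds. All observations needed later are therefore collected, and their law does not depend on $V$.

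Let $t=(1+\lambda)2^j$ with $\lambda\in[0,1]$. Round $t$ lies in phase $j$ if $V\ge1+\lambda$, and in phase $j+1$ otherwise. Hence $r_t=(1-\lambda)\rho_j+\lambda\rho_{j+1}$. The slopes $(\rho_{j+1}-\rho_j)/2^j$ are non-decreasing exactly when $\nabla\rho_j\ge0$ for all $j$. ∎

### B.2 Proof of Proposition 2

We omit the subscript $B$.

**Dependence on $s$.** Let $Z$ be the number of successes of a uniform entrant $I$, and let $f(z):=\mathbb E[\mu_I\mid Z=z]$. The binomial family has monotone likelihood ratios, so $f$ is non-decreasing. The expected mean of the winner is therefore
$$\mathbb E\max_{a\le s}f(Z_a)=\int_0^1\big(1-\mathbb P(f(Z)\le v)^s\big)\,dv .$$
Thus $g(n,s)$ is non-decreasing and concave in $s$, with $g(n,1)=0$.

**Dependence on $n$.** For two entrants with means $p\ge p'$, let $\tau_n$ be the probability that the first has more successes minus the probability that it has fewer. Their contest gains $(p-p')\tau_n/2$ over their average mean.

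Let $P=\mathrm{Ber}(p)\otimes\mathrm{Ber}(p')$, and let $P'$ be the same law with its coordinates swapped. If $p>p'$, then $P^{\otimes n}$ exceeds $P'^{\otimes n}$ exactly where the first count is larger. So $\tau_n$ is the total variation distance between these laws. It follows that $\tau_{2n}\le2\tau_n$, and hence $g(2n,2)\le2g(n,2)$. Since $\tau_1=p-p'$, the gain $S_0=g(1,2)$ is the stated variance.

**Growth.** Put $x_{m,l}:=g(2^l,1+2^{m-l})$ for $l\le m$. The two facts above give $x_{m+1,l}\le2x_{m,l}$ and $x_{m+1,m+1}\le2x_{m,m}$. Since $S_m=\mathbb E\,x_{m,\min\{L,m\}}$, we get $S_{m+1}\le2S_m$.

**Inequality (2).** Each value of $\min\{L,m\}$ has probability at least $(m+2)^{-2}$, so $(m+2)^2S_m\ge\max_lx_{m,l}$. Let $n=2^l$.

- If $l\le m$, then (1) gives $g(n,s)\le\max\{1,n(s-1)/2^m\}\,x_{m,l}$.
- If $l>m$, then $g(n,s)\le(s-1)g(n,2)\le(s-1)(n/2^m)\,x_{m,m}$.

Both cases imply (2). ∎

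### B.3 Proof of Theorem 1

**Set up.** Replacing rewards by bits transforms the reward curve affinely and halves every gap. We may therefore assume Bernoulli arms with means in $[1/4,3/4]$. For the analysis, sort the arms so that $0=\Delta_1\le\dots\le\Delta_K\le1/2$.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $D$ or $C_0$. We choose $D$ large, and then $C_0$ large in terms of $D$. For large $C_0$,
$$\tfrac32\le\frac{\sigma_{j+1}}{\sigma_j}\le2,\qquad 1\le\frac{M_{j+1}}{M_j}\le2,\qquad \varepsilon_{j+1}\ge\frac{\varepsilon_j}2,\qquad 3\sigma_{j+1}\ge2\sigma_j+\sigma_{j+2}.\tag{3}$$
The last inequality reads $2(\ell_{j+1}^{-30}-\ell_{j+2}^{-30})\ge\ell_j^{-30}-\ell_{j+1}^{-30}$. By the mean value theorem, it holds once $(1+2/\ell_j)^{31}\le2$.

Define
$$A(x):=\{i:\Delta_i\le x\},\qquad H(x):=\sum_l\frac1{x\max\{\Delta_l,x\}},\qquad H_i:=H(\Delta_i),\qquad b_i:=\frac{\Delta_i}i .$$
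The function $H$ is a decreasing bijection of $(0,\infty)$, and we write $\xi$ for its inverse. For $c\ge1$,
$$H(x)/c^2\le H(cx)\le H(x)/c,\qquad |A(x)|/x^2\le H(x)\le K/x^2 .\tag{4}$$
Consequently $\xi(ch)\ge\xi(h)/c$ and $h^{-1/2}\le\xi(h)\le\sqrt{K/h}$. Sums involving $b_i$ omit arms with zero gap.

Let $R(B)$ be the average gap over $B$, and abbreviate $R(x):=R(A(x))$. This is a non-decreasing step function with $R(0)=0$. Adding arm $i$ to the first $i-1$ arms raises their average by at most $b_i$, so
$$R(x')-R(x)\le\sum_{i:\,x<\Delta_i\le x'}b_i\qquad(0\le x\le x').\tag{5}$$

Let $B_{-1}:=B_0=[K]$, and define
$$Q_j(B):=\sum_{m=0}^{j-1}\frac{S_{(m-d-2)_+}(B)}{(m+1)(m+2)},\qquad e_j:=\mathbb E_h\,R\big(\hat A_j(\min\{h,M_j\})\big).$$
Given $B_j$, each contest pull is uniform on $B_j$. Given $B_{j-1}$, the arm $J_{j-1}$ has expected gap $R(B_{j-1})-Q_j(B_{j-1})$. Averaging over the offset shows that every pull of phase $j$ has expected gap
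$$\rho_j=\mathbb E\Big[\Big(1-\frac2D\Big)e_j+\frac{R(B_j)+R(B_{j-1})-Q_j(B_{j-1})}D\Big].\tag{6}$$

We use one further fact about tournaments. An entrant's number of successes is stochastically increasing in its mean. Therefore:

> **(W)** Among the arms of $B$, an arm with a smaller gap is at least as likely to win a tournament on $B$.

**Lemma 1 (Nested sets).** *Let $0<x\le x'$, let $A(x)\subseteq B\subseteq A(x')$, and put $\varphi:=1-|A(x)|/|A(x')|$. Then:*

1. $0\le R(B)-R(x)\le x'\varphi$, *and* $|Q_j(B)-Q_j(A(x))|\le3x'\varphi$ *for all $j$.*
2. $x\varphi\le2\big(R(x')-R(x/2)\big)$.
3. $\varphi\le\sum_{i:\,x<\Delta_i\le x'}1/i\le(1+\ln K)\var\!$ $\varphi$.

*Proof.* For part 1, the arms outside $A(x)$ form a fraction at most $\varphi$ of $B$, and their gaps lie in $(x,x']$. This gives the bound on $R(B)$.

For the bound on $Q_j$, run a tournament on $B$ with independent continuous tie-breakers. Replace each entrant outside $A(x)$ by a fresh entrant from $A(x)$, with fresh rewards. The result is a tournament on $A(x)$. The two winners agree unless one of them occupies a replaced position.

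For the first winner, this has probability at most $\varphi$ by (W). For the second, it has probability at most $\varphi$ because the new tournament is independent of the set of replaced positions. The winners' expected gaps therefore differ by at most $2x'\varphi$, and the gains differ by at most $3x'\varphi$. The quantity $Q_j$ is a combination of such gains with total weight at most $1$.

For part 2, we have $R(x')\ge(1-\varphi)R(x/2)+\varphi x$ and $R(x/2)\le x/2$.

For part 3, the lower bound holds because every index is at most $|A(x')|$. With $y=|A(x')|/|A(x)|\le K$, the sum is at most $\ln y\le(1-1/y)(1+\ln y)$. ∎

**Lemma 2 (Estimation).** *For each $j$ there is an event $\mathcal G_j$ of probability at least $1-2^{-20\ell_j}$ on which*
$$A(\xi(h))\subseteq\hat A_j(h)\subseteq A\big((1+3\varepsilon_j)\xi(h)\big)\qquad\text{for all }0<h\le M_j .\tag{7}$$

*Proof.* Call a phase $k\ge3$ *regular* if both of the following hold:

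- $|\hat\mu_i-\mu_i|\le w_i$ for every arm $i$.
- Every count $N_i$ whose conditional mean given the earlier phases is at least $800\ell_k$ reaches half of that mean.

Within a phase, the elimination pulls are conditionally i.i.d. and do not depend on that phase's rewards. By the Hoeffding and Chernoff bounds, phase $k$ is irregular with probability at most $3Ke^{-100\ell_k}$. After a regular phase, the new estimates satisfy
$$\Delta_i-2w_i-2w_1\le\hat\Delta_i\le\Delta_i .\tag{8}$$

Put $j_0:=\lfloor j/2\rfloor$. Let $\mathcal G_j$ be the event that all phases $k\ge3$ with $j_0-1\le k<j$ are regular. These phases have $\ell_k\ge\ell_j/2$, so $\mathcal G_j$ fails with probability at most $3K\ell_je^{-50\ell_j}\le2^{-20\ell_j}$. On $\mathcal G_j$, we have $\hat\Delta\le\Delta$ in phases $j_0,\dots,j$.

**Claim.** Let $y_k:=\max\{4^{j_0-k},\xi(M_k)\}$. On $\mathcal G_j$, for $j_0\le k\le j$, the estimates of phase $k$ satisfy $\hat\Delta_i\ge(1-\varepsilon_k)\Delta_i$ whenever $\Delta_i\ge y_k$.

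The claim is vacuous for $k=j_0$. Assume it for some $k<j$, and take an arm $i$ with $\Delta_i\ge y_{k+1}$. By (3) and (4), $y_{k+1}\ge y_k/4$. Hence $\xi(M_k)\le2$, so $M_k\ge1/4$ and $k\ge3$.

Put $x:=8\Delta_i\ge2y_k$. The induction hypothesis gives
$$\hat H_k(x)\le2H(x)\le H(y_k)\le M_k .$$
For $h\in[\hat H_k(x)/2,\hat H_k(x)]$, the set $\hat A_k(h)$ contains arms $1$ and $i$. It contains only arms with $\hat\Delta_l\le2x$, so its size is at most $2x^2\hat H_k(x)$. The density of $h$ on $(0,M_k]$ is at least $\sigma_k/(4M_k^2)$. An elimination pull therefore selects each of the arms $1$ and $i$ with probability at least
$$\frac{\sigma_k}{16M_k^2x^2}=\frac{\ell_k^{16}}{2^{k+10}\Delta_i^2}.$$
By regularity, $N_1,N_i\ge\ell_k^{16}/(2^{13}\Delta_i^2)$. Thus $2w_i+2w_1\le2560\,\ell_k^{-7.5}\Delta_i\le\varepsilon_{k+1}\Delta_i$, and (8) proves the claim.

Since $4^{j_0-j}\le2^{-j}\le\xi(M_j)$, we have $y_j=\xi(M_j)$. The first inclusion in (7) follows from $\hat\Delta\le\Delta$.

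For the second inclusion, suppose $\Delta_i>(1+3\varepsilon_j)\xi(h)$. The claim applies to $i$ and to every arm with a larger gap. Therefore
$$\hat H_j(\hat\Delta_i)\le\frac{H_i}{(1-\varepsilon_j)^2}<\frac h{(1+3\varepsilon_j)(1-\varepsilon_j)^2}\le h .\qquad∎$$

We compare $e_j$ with its value under exact gaps and no cap:
$$e_j^\circ:=\mathbb E_h\,R(\xi(h))=\int\frac{H(x)}{H(x)+\sigma_j}\,dR(x).$$

**Lemma 3 (Elimination error).** *If (7) holds, then*
$$0\le e_j-e_j^\circ\lesssim\varepsilon_j\sum_ib_i\,\omega_{j,i},\qquad \omega_{j,i}:=\min\Big\{\frac{H_i}{\sigma_j},\,1,\,\frac{M_j}{H_i}\Big\}.$$

*Proof.* Drop the index $j$. Put $\bar h:=\min\{h,M\}$ and $x:=\xi(\bar h)$. By parts 1 and 3 of Lemma 1,
$$0\le R(\hat A(\bar h))-R(x)\le2\sum_ib_i\,\mathbf 1\{x<\Delta_i\le(1+3\varepsilon)x\}.$$
By (4), the event in the $i$-th term implies $H_i<\bar h\le(1+7\varepsilon)H_i$.

The continuous part of the law of $\bar h$ gives this event mass at most $7\varepsilon H_i\sigma/(H_i+\sigma)^2\le7\varepsilon\omega_i$. The atom at $M$ has mass at most $\varepsilon$. It matters only if $M/2\le H_i<M$, in which case $\omega_i=1$.

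Finally, (5) gives
$$0\le\mathbb E_h\big[R(\xi(\bar h))-R(\xi(h))\big]\le\sum_{i:\,H_i\ge M}b_i\,\mathbb P(h>H_i)\le\varepsilon\sum_{i:\,H_i\ge M}b_i\frac M{H_i}.\qquad∎$$

**Lemma 4 (Tournament gain).** *Let $A=A(u)$ for some $u>0$, let $m:=(j-d-2)_+$, and put $\Gamma:=\ell_j^2S_m(A)$. Then $\Gamma\ge S_0(A)$, and*
$$\sum_{i\in A}b_i\min\{1,M_j/H_i\}\lesssim\ell_j\Gamma .$$

*Proof.* The first statement follows from (2) with $n=1$ and $s=2$.

For the second, write $A=\{1,\dots,k\}$. Fix $i\le k$ with $\Delta_i>0$, and put $x:=\Delta_i/2$. Then
$$R(A)-R(x)=\frac1k\sum_{l\in A\setminus A(x)}\big(\Delta_l-R(x)\big)\ge\frac1{2k}\sum_{l=i}^k\Delta_l .$$

Let $s-1$ be the smallest power of two that is at least $k\ln(8K)$. Let $n$ be the smallest power of two that is at least $2\ln(16sK)/x^2$. With probability at least $1-1/(4K)$, an $(n,s)$-tournament on $A$ has arm $1$ as an entrant and every empirical mean is within $x/2$ of its expectation. In that case the winner lies in $A(x)$.

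By (W), the winner's expected gap conditional on lying in $A(x)$ is at most $R(x)$. Hence
$$g_A(n,s)\ge R(A)-R(x)-\frac{\Delta_k}{4K}\ge\frac{(k-i+1)\Delta_i}{4k}.$$

We have $n(s-1)\lesssim k\ell_j^2/\Delta_i^2$, $2^m\ge2^j/(4D)$ and $M_j=2^j\ell_j^{-23}$. So $2^m/(n(s-1))\ge M_j\Delta_i^2/k$ for large $C_0$, and (2) gives
$$\Delta_i\min\Big\{1,\frac{M_j\Delta_i^2}k\Big\}\le\frac{4k\Gamma}{k-i+1}.$$

Let $a_i:=\Delta_i\min\{1,M_j/H_i\}$, which is non-decreasing in $i$. For $i\ge k/2$, (4) gives $H_i\ge k/(2\Delta_i^2)$, so $a_i\le8k\Gamma/(k-i+1)$. For smaller $i$, we have $a_i\le a_{\lceil k/2\rceil}\le16\Gamma$. Therefore
$$\sum_{i\le k}\frac{a_i}i\le16\Gamma\sum_{i\le k}\Big(\frac1i+\frac1{k-i+1}\Big)\lesssim\ell_j\Gamma .\qquad∎$$

**Concavity.** Fix $j\ge0$ and write $\ell=\ell_j$ and $\sigma=\sigma_j$. We show that $\nabla\rho_j\ge0$.

Put $u:=\xi(\sigma)/4$ and $A:=A(u)$, and take $m$ and $\Gamma$ from Lemma 4. Define
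$$\chi(x):=\frac{H(x)\,\sigma^2}{(H(x)+\sigma)^3},\qquad \Lambda:=\int\chi(x)\,dR(x).$$
By (4), changing $x$ by a bounded factor changes $\chi(x)$ by a bounded factor. Also $\chi(4u)=1/8$.

For $k\in\{j,j+1,j+2\}$, we compare $\rho_k$ with
$$\rho_k^\circ:=\Big(1-\frac2D\Big)e_k^\circ+\frac{2R(A)-Q_k(A)}D .$$
The same set $A$ is used for all three values of $k$.

*Step 1: curvature of the comparison sequence.* For $H>0$, the function $f(v)=H/(H+v)$ is decreasing, and $f''\ge2H/(H+4\sigma)^3$ on $[\sigma_j,\sigma_{j+2}]$. By (3),
$$2f(\sigma_j)-3f(\sigma_{j+1})+f(\sigma_{j+2})\ge2f(\sigma_j)-3f\Big(\frac{2\sigma_j+\sigma_{j+2}}3\Big)+f(\sigma_{j+2})\gtrsim\frac{H\sigma^2}{(H+\sigma)^3}.$$
Integrating against $dR$ gives $\nabla e_j^\circ\gtrsim\Lambda$.

By Proposition 2,
$$-\nabla Q_j(A)\ge\Big(\frac2{(j+1)(j+2)}-\frac2{(j+2)(j+3)}\Big)S_m(A)\ge\frac\Gamma{\ell^5}.$$
Hence, for an absolute constant $c_1>0$,
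$$\nabla\rho_j^\circ\ge c_1\Lambda+\frac\Gamma{D\ell^5}.\tag{9}$$

*Step 2: errors when the estimates are accurate.* Let $\mathcal G:=\mathcal G_{j-1}\cap\dots\cap\mathcal G_{j+2}$, with $\mathcal G_{-1}:=\mathcal G_0$. Then $\mathbb P(\mathcal G^c)\lesssim2^{-20\ell}$.

On $\mathcal G$, each of the sets $B_{j-1},\dots,B_{j+2}$ lies between $A(u)$ and $A(16u)$. By parts 1 and 2 of Lemma 1, replacing these sets by $A$ changes the expression inside (6), at index $k$, by
$$\lesssim\frac{R(16u)-R(u/2)}D\lesssim\frac\Lambda D .$$

Next consider the elimination error. Parts 2 and 3 of Lemma 1 give, for every $x>0$,
$$\sum_{i:\,x<\Delta_i\le2x}b_i\lesssim\ell\,\big(R(2x)-R(x/2)\big).$$
If $\Delta_i>u$, then $H_i\le16\sigma$ and so $\omega_{j,i}\lesssim\chi(\Delta_i)$. Summing over $x=u,2u,4u,\dots$ yields
$$\sum_{i\notin A}b_i\,\omega_{j,i}\lesssim\ell\Lambda .\tag{10}$$
Lemma 4 covers the arms in $A$, and $\omega_{k,i}\lesssim\omega_{j,i}$ by (3). Lemma 3 therefore gives, on $\mathcal G$,
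$$|e_k-e_k^\circ|\lesssim\ell^{-6}(\Lambda+\Gamma).\tag{11}$$

*Step 3: errors from inaccurate estimates.* We first show that
$$\Lambda+\Gamma\gtrsim2^{-\ell}\Delta_K^2 .\tag{12}$$
If $A=[K]$, then $\Gamma\ge S_0([K])\ge\Delta_K^2/(2K)$. Otherwise $K\le H_K\le16\sigma$. Then (10) gives $\ell\Lambda\gtrsim b_K\,\omega_{j,K}\ge\Delta_K/(16\sigma)$, and $\ell\sigma\le2^\ell$. This proves (12).

Suppose first that $\Delta_K\ge2^{-5\ell}$. All quantities being compared lie in $[0,\Delta_K]$. The event $\mathcal G^c$ therefore contributes $\lesssim2^{-20\ell}\Delta_K\le2^{-15\ell}\Delta_K^2$ to $|\rho_k-\rho_k^\circ|$.

Suppose now that $\Delta_K<2^{-5\ell}$. Since $\xi(h)\ge h^{-1/2}$, we have $A=[K]$, and on $\mathcal G$ every set appearing in $\rho_j,\rho_{j+1},\rho_{j+2}$ equals $[K]$. Let $B$ be one of these random sets, with $h$ fixed if it comes from an elimination pull. It suffices to bound the expected effect of replacing $B$ by $[K]$.

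Proposition 2 gives $0\le Q_k(B)\le2^k\Delta_K^2$. Hence
$$|\mathbb E\,Q_k(B)-Q_k([K])|\lesssim2^{-19\ell}\Delta_K^2 .$$

For $R(B)$ we use symmetry. Let $\mathbb P_0$ be the law of RET when all arms have mean $\mu_1$, and keep $R$ defined by the true gaps. RET treats arms symmetrically, so $\mathbb E_0R(B)=R([K])$. Lemma 2, applied to the instance with equal means, gives $\mathbb P_0(B\ne[K])\lesssim2^{-20\ell}$.

The set $B$ depends on at most $2^{j+2}$ reward bits, each with likelihood ratio in $[1-4\Delta_K,1+4\Delta_K]$. Their joint likelihood ratio $\mathcal L$ thus satisfies $|\mathcal L-1|\lesssim2^j\Delta_K$. It follows that
$$|\mathbb E\,R(B)-R([K])|=\Big|\mathbb E_0\Big[(\mathcal L-1)\big(R(B)-R([K])\big)\Big]\Big|\lesssim2^{-19\ell}\Delta_K^2 .$$

In both cases, (12) bounds the additional error by $\lesssim2^{-14\ell}(\Lambda+\Gamma)$.

*Step 4: conclusion.* Steps 2 and 3 give $|\rho_k-\rho_k^\circ|\lesssim\Lambda/D+\ell^{-6}(\Lambda+\Gamma)$. Together with (9), this yields an absolute constant $c_2$ such that
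$$\nabla\rho_j\ge\Big(c_1-\frac{c_2}D-\frac{c_2}{\ell^6}\Big)\Lambda+\Big(\frac1{D\ell^5}-\frac{c_2}{\ell^6}\Big)\Gamma .$$
Both coefficients are non-negative if $D\ge2c_2/c_1$ and $C_0$ is large. By Proposition 1, RET is rising.

**Regret.** On $\mathcal G_j$ and for $h\le M_j$, Lemma 1 with (4) and (5) gives
$$R(\hat A_j(h))\le2\min\Big\{\sqrt{K/h},\ \sum_ib_i\,\mathbf 1\{h\le4H_i\}\Big\}.$$
For $\bar h=\min\{h,M_j\}$, we have $\mathbb E\,\bar h^{-1/2}\lesssim\sigma_j^{-1/2}$ and $\mathbb P(\bar h\le4H_i)\le4H_i/\sigma_j$. The same bounds hold up to constants with $\sigma_j$ or $\sigma_{j-1}$ in place of $\bar h$. Since $Q_j\ge0$, (6) gives
$$\rho_j\lesssim\min\Big\{\sqrt{K/\sigma_j},\ \frac1{\sigma_j}\sum_ib_iH_i\Big\}+2^{-20\ell_j}\Delta_K .$$
Moreover,
$$\sum_ib_iH_i=\sum_{i:\Delta_i>0}\Big(\frac1{\Delta_i}+\frac1i\sum_{l>i}\frac1{\Delta_l}\Big)\le(2+\ln K)\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$
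The sequence $r_t$ is non-increasing, so $\mathrm{Reg}(T)\le\sum_{j\le\log_2T}2^j\rho_j$. Substituting $\sigma_j=2^j\ell_j^{-30}$ gives both bounds. ∎

### B.4 Proof of Theorem 2

**Set up.** Under $\mathbb P_0$, all arms are independent fair coins. Under $\mathbb P_{i,\theta}$, arm $i$ instead has log-odds $\theta\in(0,1]$. It then leads by
$$\Delta(\theta)=\tfrac12\tanh(\theta/2)\ge\theta/5 .$$
Define
$$F(\theta,n):=\sum_{i\in[K]}\mathbb P_{i,\theta}(I_{n+1}=i).$$
Under $\mathbb P_{i,\theta}$, the expected reward in round $t$ is $1/2+\Delta(\theta)\,\mathbb P_{i,\theta}(I_t=i)$. For a learner that is rising up to $T$, the function $F(\theta,\cdot)$ therefore satisfies (1) on $\{0,\dots,T-1\}$. The regret averaged over $i$ is
$$\Delta(\theta)\sum_{n<T}\Big(1-\frac{F(\theta,n)}K\Big).\tag{13}$$

**Claim.** If $4^k\le T-1$, then $a_k:=F(2^{-k},4^k)\le7$.

Let $Y_i:=\sum_{t\le n}(X_t(i)-1/2)$ and $\psi(\theta):=\ln\cosh(\theta/2)\in[0,\theta^2/8]$. A change of measure gives
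$$F(\theta,n)=\mathbb E_0\exp\big(\theta Y_{I_{n+1}}-n\psi(\theta)\big).$$
The likelihood ratio of one observation is at most $2$, so $a_0\le2$.

For $k\ge1$, take $\theta=2^{-k}$ and $n=4^k$. Apply Cauchy–Schwarz, and then apply (1) to the instances with parameter $2\theta$:
$$a_k^2\le\mathbb E_0\exp(2\theta Y_{I_{n+1}})=e^{n\psi(2\theta)}F(2\theta,n)\le4\sqrt e\,F(2\theta,n/4)\le7a_{k-1}.$$
The claim follows by induction.

**Conclusion.** Suppose $K4^k\le T$. By the claim and (1),
$$F(2^{-k},n)\le7\max\{1,n/4^k\}\le K/2\qquad\text{for }n\le K4^k/14 .$$
Hence (13) is at least
$$\Delta(2^{-k})\frac{K4^k}{28}\ge\frac{K2^k}{140}\ge\frac K{700\,\Delta(2^{-k})}.$$
The largest admissible $k$ has $2^k>\frac12\sqrt{T/K}$, which gives the bound $\sqrt{KT}/280$. ∎

### B.5 Proof of Theorem 3

We keep the notation of Appendix B.4, now with bandit feedback. We use the following inequality of Burkholder (1988). For a real martingale with $Z_0=0$ and any $q\ge2$,
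$$\mathbb E|Z_n|^q\le(q-1)^q\,\mathbb E\Big(\sum_{t\le n}(Z_t-Z_{t-1})^2\Big)^{q/2}.$$

Let $N_i$ be the number of pulls of arm $i$ in the first $K$ rounds.

**One scale.** Fix $k\ge1$, and put $\theta=2^{-k}$ and $u=4^{k-1}$. Let $Z^{(i)}$ be the sum of $X_t(i)-1/2$ over the first $\min\{N_i,u\}$ pulls of arm $i$. Under $\mathbb P_0$, this is the terminal value of a martingale whose squared increments sum to $\min\{N_i,u\}/4$.

Stop at the $u$-th pull of arm $i$ or at round $K$, whichever comes first. The likelihood ratio of $\mathbb P_{i,\theta}$ to $\mathbb P_0$ at that time is at most $e^{\theta Z^{(i)}}$. Hence
$$\mathbb P_{i,\theta}(I_{K+1}=i)\le\mathbb E_0\big[e^{\theta Z^{(i)}};\,I_{K+1}=i,\ N_i<u\big]+\mathbb E_0\big[e^{\theta Z^{(i)}};\,N_i\ge u\big].\tag{14}$$

The exponential supermartingale gives $\mathbb E_0e^{2\theta Z^{(i)}}\le e^{u\theta^2/2}\le2$. By Cauchy–Schwarz, the first terms of (14) sum over $i$ to at most
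$$\sum_i\sqrt{2\,\mathbb P_0(I_{K+1}=i)}\le\sqrt{2K}.$$

For the second term, put $\beta_{i,k}:=\mathbb E_0\min\{N_i,u\}^2/u^2$. Use Burkholder's inequality with $q^q/q!\le e^q$ and $\theta\sqrt u=1/2$. For integers $q\ge4$, this gives
$$\frac{\mathbb E_0|\theta Z^{(i)}|^q}{q!}\le(e/4)^q\,\beta_{i,k}.$$
We also have $e^z\le3+73\sum_{q\ge4}|z|^q/q!$ and $\mathbb P_0(N_i\ge u)\le\beta_{i,k}$. The second term of (14) is thus $\lesssim\beta_{i,k}$, and
$$F(2^{-k},K)\lesssim\sqrt K+\sum_i\beta_{i,k}.\tag{15}$$

**All scales.** Summing two geometric series shows that, for every $N\ge0$,
$$\sum_{k\ge1}\frac{\min\{N,4^{k-1}\}^2}{4^{k-1}}\le3N .$$
Let $J:=\lfloor\frac14\log_2K\rfloor$. Since $\sum_iN_i=K$, inequality (15) gives
$$\sum_{k=1}^J4^kF(2^{-k},K)\lesssim4^J\sqrt K+K\lesssim K .$$
So there are an absolute constant $C_1\ge1$ and an index $k\le J$ with $F(2^{-k},K)\le C_1K/(J4^k)$.

Put $T:=\lfloor JK4^k/(2C_1)\rfloor$. For large $K$, we have $K\le T\le K^2$ and $T\ge JK4^k/(4C_1)$. By (1), $F(2^{-k},n)\le K/2$ for all $n<T$. The average regret (13) is therefore at least
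$$\frac{2^{-k}T}{10}\ge\frac1{20}\sqrt{\frac{JKT}{C_1}}\gtrsim\sqrt{KT\log K}.\qquad∎$$
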